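# Gradient Sliding with Õ(ε^{-3/4}) Greedy Calls over Submodular Polytopes with Bounded Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sliding gives conditional gradient methods the accelerated gradient count, but it still solves $O(1/\epsilon)$ linear subproblems. We show that submodularity lowers this exponent. Let $f$ be a submodular function on $n$ elements, and suppose that the marginal value of each element varies by at most $w$. Let $D$ be the diameter of its base polytope, and put $\Delta=w\sqrt n\ge D$. Our randomized algorithm minimizes any $L$-smooth convex loss over the polytope to expected error $\epsilon\le LD^2$. It uses $O(\sqrt{LD^2/\epsilon})$ gradients and $\tilde O((L\Delta^2/\epsilon)^{3/4})$ runs of the greedy algorithm. The main tool is a random prox function whose subproblems can be solved to expected error of order $1/m^2$ with $m$ greedy runs, up to logarithms. The same tool handles submodular penalties. It also minimizes $f$ itself to expected additive error $\eta nw$, for $0<\eta\le1$, with $\tilde O(n/\eta^{3/2})$ evaluations and arithmetic operations. For integer-valued $f$, it finds an exact minimizer with constant probability at cost $\tilde O(n^{5/2}w^{3/2})$.

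## 1 Introduction

We consider the composite problem

$$\min_{x\in Q}F(x)=l(x)+r(x).\tag{1}$$

Here $Q$ is a compact convex set of Euclidean diameter at most $R$, the loss $l$ is convex with $L$-Lipschitz gradient, and $r$ is convex and continuous on $Q$.

Generalized conditional gradient (GCG) methods replace the proximal map of $r$ by a linear operator (LO). Cheung and Lou [2015] extended the sliding scheme of Lan and Zhou [2016] to GCG. They obtained $O(\epsilon^{-1/2})$ gradient evaluations and $O(1/\epsilon)$ LO calls. The second count is optimal in the worst case [Jaggi, 2013; Lan, 2013]. However, the overlapping group penalty in their experiment comes from a submodular function, as do many structured penalties and constraints [Bach, 2013]. This raises the question of whether sliding can reduce *both* counts for such problems.

The question matters most when the LO is the greedy algorithm, which minimizes a linear function over a submodular base polytope using one sort and $n$ evaluations. This operator also drives first-order methods for submodular function minimization. For general submodular functions, their guarantees scale as $1/\epsilon^2$ in the additive error. This holds for subgradient and conditional gradient methods [Bach, 2013], Wolfe's algorithm [Chakrabarty *et al.*, 2014], and sampled subgradient methods [Chakrabarty *et al.*, 2017; Axelrod *et al.*, 2020].

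Faster rates are known under other hypotheses:

- a strongly convex loss together with a strongly convex set or a well-conditioned polytope [Garber and Hazan, 2015; Lacoste-Julien and Jaggi, 2015];
- a strongly convex regularizer [Chen and Xu, 2026];
- an explicit decomposition of the submodular function into simple terms [Stobbe and Krause, 2010].

Cutting-plane methods have logarithmic dependence on the accuracy, but use at least order $n$ calls in their guarantees [Lee *et al.*, 2015]. Smoothness of the feasible set alone does not give acceleration [Pokutta, 2026].

We need none of these hypotheses. Let $f$ be submodular, with base polytope $B$ and Lovász extension $\hat f$. Let $D$ be the diameter of $B$, and let $\Delta=w\sqrt n$ be the diameter of the smallest axis-parallel cube containing $B$. The table compares operator calls, omitting constants and logarithms.

| Problem | Range of $\epsilon$ | Earlier | This paper |
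|---|---|---|---|
| $l$ over $B$ | $\epsilon\le LD^2$ | $LD^2/\epsilon$ [Lan and Zhou, 2016] | $(L\Delta^2/\epsilon)^{3/4}$, Theorem 2 |
| $l+\hat f$ over $Q$, given projections onto $Q$ | $\epsilon\le\min\{DR,D^2/L\}$ | $(DR/\epsilon)^2$ [Lan, 2016] | $(\Delta R/\epsilon)^{3/2}$, Theorem 3 |
| $\min_S f(S)$ | $\epsilon\le nw$ | $nD^2/\epsilon^2$ [Bach, 2013] | $(nw/\epsilon)^{3/2}$, Corollary 1 |
| $l(x)+\hat f(\lvert x\rvert)$ over a centered cube, $f$ nondecreasing | $\epsilon\le LR^2$ | $LR^2/\epsilon$ [Cheung and Lou, 2015] | $(LR^2/\epsilon)^{3/4}$, Theorem 4 |

The first three results count greedy calls and bound the expected error. The last is deterministic and counts calls to the GCG operator on the cube. The accelerated gradient count is retained throughout.

The greedy bounds depend on $\Delta$, which can exceed $D$. The two are comparable, for example, for a matroid with two bases that differ in a constant fraction of the elements. To our knowledge, these are the first improvements of the accuracy exponents for arbitrary submodular functions whose call counts depend on $n$ only through such diameters. We do not prove that the new exponents are optimal.

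Our method draws $m$ random cost vectors once and keeps one greedy vertex for each. Random perturbations are a familiar way to stabilize linear optimization [Kalai and Vempala, 2005; Abernethy *et al.*, 2014] and to reduce the number of parallel rounds [Duchi *et al.*, 2012; Dubois-Taine *et al.*, 2022]. Estimating the resulting expectation incurs sampling error of order $m^{-1/2}$. We avoid this error by letting the fixed sample define the prox function. The difficulty is that the iterates then depend on the sample and could approach near-ties in many of the $m$ linear problems. We prove that submodularity limits the total size of these near-ties, uniformly over all relevant iterates.

## 2 Background

### 2.1 Generalized Conditional Gradient

The linear operator for Problem (1) returns

$$\mathrm{LO}(c)\in\arg\min_{x\in Q}\ \langle c,x\rangle+r(x).\tag{2}$$

Plain GCG calls it once per gradient. Sliding methods call it repeatedly between gradient evaluations to approximate a proximal step.

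Throughout, $\|\cdot\|$ is the Euclidean norm. We assume exact real arithmetic and unit-cost random sampling. The notation $\tilde O$ hides powers of the logarithm of the iteration count, and also of $\log n$ when we count arithmetic operations.

### 2.2 Submodular Functions and the Greedy Operator

Let $f:2^{[n]}\to\mathbb R$ satisfy $f(\emptyset)=0$. For $i\notin S$, write $f(i\mid S)=f(S\cup\{i\})-f(S)$. The function is *submodular* if this marginal value is nonincreasing in $S$. With $v(S)=\sum_{i\in S}v_i$, define

$$B=\{v:\ v(S)\le f(S)\ \text{for all }S,\quad v([n])=f([n])\},\qquad \hat f(x)=\max_{v\in B}\langle x,v\rangle.$$

We use two classical facts [Edmonds, 1970; Lovász, 1983].

First, sort the elements by increasing cost $c_i$, breaking ties arbitrarily, and assign to each its marginal value given its predecessors. The resulting vector, $\mathrm{Greedy}(c)$, minimizes $\langle c,\cdot\rangle$ over $B$.

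Second, for $x\ge0$,

$$\hat f(x)=\int_0^\infty f(\{i:x_i>t\})\,dt.\tag{3}$$

In particular, $\min_{[0,1]^n}\hat f=\min_Sf(S)$.

Define the width

$$w=\max_i\big[f(i\mid\emptyset)-f(i\mid[n]\setminus\{i\})\big].$$

It can be computed with $O(n)$ evaluations. Any $u,v\in B$ satisfy $\|u-v\|_\infty\le w$. We assume $w>0$, since otherwise $B$ is a point. Put

$$\Delta=w\sqrt n,\qquad \chi=\Delta/D,$$

where from now on $D$ is any known number with $\operatorname{diam}(B)\le D\le\Delta$. One may always take $D=\Delta$.

### 2.3 Acceleration with Inexact Subproblems

We record two standard tools from the analysis of accelerated methods [Nesterov, 2005; Tseng, 2008; Devolder *et al.*, 2014].

If $\psi$ is $1$-strongly convex on a convex set and $\psi(x)=\min\psi+e$, then

$$\psi(u)\ge\psi(x)-2e+\tfrac14\|u-x\|^2\tag{4}$$

for every feasible $u$. This follows by applying strong convexity at $(x+u)/2$.

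**Lemma 1.** *Let $a_t>0$, $A_t=\sum_{i=1}^ta_i$, and $u_0,\dots,u_N\in Q$. Set $A_0=0$, $y_0=u_0$, and*

$$y_t=\frac{A_{t-1}y_{t-1}+a_tu_t}{A_t},\qquad z_t=\frac{A_{t-1}y_{t-1}+a_tu_{t-1}}{A_t}.$$

*Suppose that convex functions $\ell_t$ satisfy $\ell_t\le\varphi\le\ell_t+H\|\cdot-z_t\|^2+\eta_t$ on $Q$. Then*

$$A_N\varphi(y_N)\le\sum_{t=1}^N\Big[a_t\ell_t(u_t)+\frac{Ha_t^2}{A_t}\|u_t-u_{t-1}\|^2+A_t\eta_t\Big].$$

*Proof.* We have $y_t-z_t=(a_t/A_t)(u_t-u_{t-1})$. Convexity gives $A_t\ell_t(y_t)\le A_{t-1}\varphi(y_{t-1})+a_t\ell_t(u_t)$. Insert both into the upper bound on $A_t\varphi(y_t)$ and sum. ∎

## 3 The Proposed Algorithm

We first construct the prox function and its subroutine. We then use them for submodular constraints and for submodular penalties.

### 3.1 A Random Prox Function

**Algorithm Description:**

Fix an integer $N\ge2$ and a vertex $v^0\in B$. Let $m$ be the least positive integer satisfying

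$$m^2\ge16N\chi^2\big(8\chi+\ln(5N^3m)\big).\tag{5}$$

Then $m=O(\chi^{3/2}\sqrt{N\log N})$. Draw $\zeta^1,\dots,\zeta^m\in\mathbb R^n$ with independent exponential entries of mean $s=D/\sqrt n$. These vectors stay fixed for the entire run.

For $V=(v^1,\dots,v^m)\in B^m$, write $\bar v=\frac1m\sum_{j=1}^mv^j$. Define, for $x\in B$,

$$\omega(x)=\frac12\|x-v^0\|^2+\min\Big\{\frac1m\sum_{j=1}^m\langle\zeta^j,v^j\rangle:\ V\in B^m,\ \bar v=x\Big\}.\tag{6}$$

The second term is convex and piecewise linear, so $\omega$ is continuous and $1$-strongly convex. The algorithms never evaluate it.

Minimizing $\langle c,x\rangle+\omega(x)$ over $B$ is equivalent to minimizing

$$\Phi(V)=\frac12\|\bar v-v^0\|^2+\frac1m\sum_{j=1}^m\langle c+\zeta^j,v^j\rangle$$

over $B^m$. Algorithm 1 applies block-coordinate conditional gradient [Lacoste-Julien *et al.*, 2013] to $\Phi$, always taking a full step.

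> **Algorithm 1** Replace$(c)$
>
> 1. Set $v^j=\mathrm{Greedy}(c+\zeta^j)$ for $j=1,\dots,m$.
> 2. Repeat $\lceil2m\ln N\rceil$ times:
>    - Draw a fresh uniform index $j\in[m]$.
>    - Replace $v^j$ by $\mathrm{Greedy}(c+\bar v-v^0+\zeta^j)$ and update $\bar v$.
> 3. Return $\bar v$.

**Convergence Analysis:**

**Theorem 1.** *Let $\mathcal C$ be a union of at most $N$ Euclidean balls of radius $N^2D/2$, fixed before the vectors $\zeta^j$ are drawn.*

*a) The range $\Omega=\max_B\omega-\min_B\omega$ satisfies $\mathbb E\Omega\le2D^2$.*

*b) Let $c\in\mathcal C$ depend arbitrarily on the vectors $\zeta^j$ and on earlier random choices. Algorithm 1 makes $O(\chi^{3/2}\sqrt N\log^{3/2}N)$ greedy calls and returns $x\in B$ with*

$$\mathbb E\Big[\langle c,x\rangle+\omega(x)-\min_{v\in B}\big(\langle c,v\rangle+\omega(v)\big)\Big]\le\frac{D^2}{N}.$$

To prove the theorem, we measure the size of the near-ties in a cost vector $y$. Put $S_t=\{i:y_i<t\}$ and, for $\delta>0$, define

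$$\rho_\delta(y)=\sum_{i=1}^n\big[f(i\mid S_{y_i-\delta})-f(i\mid S_{y_i})\big].$$

The $i$th term lies in $[0,w]$. It is the marginal value that element $i$ would gain if its cost fell by $\delta$.

The first lemma says that when $\rho_\delta$ is small, a long conditional gradient step must have a large linear decrease.

**Lemma 2.** *Suppose that $y$ has distinct coordinates and $\|y'-y\|_\infty\le\delta/4$. If $u$ minimizes $\langle y',\cdot\rangle$ over $B$, then every $v\in B$ satisfies*

$$\|v-u\|_1\le\frac4\delta\langle y',v-u\rangle+8\rho_\delta(y).$$

*Proof.* Let $b=\mathrm{Greedy}(y)$, and put $\sigma(t)=f(S_t)-v(S_t)\ge0$. Since $b(S_t)=f(S_t)$ and $b([n])=v([n])$,

$$\int_{\mathbb R}\sigma(t)\,dt=\langle y,v-b\rangle.$$

Let $U_t=\{i:t\le y_i<t+\delta,\ v_i>b_i\}$. This set is disjoint from $S_t$. Feasibility of $v$ and submodularity give

$$\begin{aligned}
v(U_t)&\le f(S_t\cup U_t)-f(S_t)+\sigma(t)\\
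&\le\sum_{i\in U_t}f(i\mid S_t)+\sigma(t)
\le\sum_{i\in U_t}f(i\mid S_{y_i-\delta})+\sigma(t).
\end{aligned}$$

Subtract $b(U_t)=\sum_{i\in U_t}f(i\mid S_{y_i})$, sum over $t\in\theta+\delta\mathbb Z$, and average over $\theta\in[0,\delta)$. The positive coordinates of $v-b$ sum to $\frac12\|v-b\|_1$, so

$$\tfrac12\|v-b\|_1\le\rho_\delta(y)+\delta^{-1}\langle y,v-b\rangle.$$

Optimality of $u$ and the bound on $y'-y$ imply

$$\langle y,v-b\rangle\le\langle y',v-u\rangle+\tfrac\delta4\|v-b\|_1.$$

Hence $\|v-b\|_1\le4\rho_\delta(y)+(4/\delta)\langle y',v-u\rangle$ for every $v\in B$. Taking $v=u$ gives $\|u-b\|_1\le4\rho_\delta(y)$. The triangle inequality completes the proof. ∎

The second lemma gives $\rho_\delta$ a Poisson-type moment bound. This is stronger than a bound on its mean, and it is what permits a union bound over exponentially many cost vectors.

**Lemma 3.** *Fix $p\in\mathbb R^n$. If $\zeta$ has independent exponential entries of mean $s$, then*

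$$\mathbb E\exp\big(\rho_\delta(p+\zeta)/w\big)\le\exp(2n\delta/s).$$

*Proof.* Regard $y_i=p_i+\zeta_i$ as the arrival time of element $i$. For $t\le y_i$, set

$$\phi_i(t)=\frac{f(i\mid S_{t-\delta})-f(i\mid S_t)}{w}\in[0,1].$$

This quantity depends only on arrivals strictly before $t$, and $\sum_i\phi_i(y_i)=\rho_\delta(y)/w$.

On $(-\infty,y_i]$, the step function $t\mapsto f(i\mid S_t)$ is nonincreasing and drops by at most $w$ in total. Each drop contributes to $\phi_i$ for at most $\delta$ units of time. Thus, for every outcome,

$$\int_{-\infty}^{y_i}\phi_i(t)\,dt\le\delta.\tag{7}$$

We now use the standard change of intensity for point processes [Brémaud, 1981], giving the calculation in full. With $\mu_i(t)=s^{-1}\mathbf 1[t>p_i]$, the density of $y$ is

$$\pi(y)=\prod_i\mu_i(y_i)\exp\Big(-\int_{-\infty}^{y_i}\mu_i(t)\,dt\Big).$$

Define $\tilde\pi$ by the same formula with $\tilde\mu_i=e^{\phi_i}\mu_i$ in place of $\mu_i$. We claim that $\int\tilde\pi\le1$.

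List the arrivals as $t_1<\dots<t_n$, with labels $i_1,\dots,i_n$, and put $t_0=-\infty$. Given the first $k-1$ arrivals, the rates of the remaining elements are fixed functions $\tilde\mu_i^{(k)}$ of time until the next arrival. Let $\Lambda_k$ be their sum. Then

$$\tilde\pi(y)=\prod_{k=1}^n\tilde\mu^{(k)}_{i_k}(t_k)\exp\Big(-\int_{t_{k-1}}^{t_k}\Lambda_k(t)\,dt\Big).$$

Summing the $k$th factor over $i_k$ and integrating over $t_k>t_{k-1}$ gives at most one. Doing this for $k=n,n-1,\dots,1$ proves the claim.

Finally, $e^\phi-1\le2\phi$ on $[0,1]$. By (7), wherever $\pi>0$,

$$\frac{\tilde\pi(y)}{\pi(y)}=\exp\Big(\sum_i\phi_i(y_i)-\sum_i\int_{-\infty}^{y_i}(e^{\phi_i}-1)\mu_i\,dt\Big)\ge\exp\Big(\frac{\rho_\delta(y)}w-\frac{2n\delta}s\Big).$$

Taking expectations under $\pi$ proves the lemma. ∎

*Proof of Theorem 1.* The two terms of (6) have ranges at most $D^2/2$ and $(D/m)\sum_j\|\zeta^j\|$. Since $\mathbb E\|\zeta^j\|\le s\sqrt{2n}=\sqrt2D$, part a) follows. We prove b) in two steps.

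*Step 1: a uniform bound on near-ties.* Set $\delta=4w/m$. Every vector $c+\bar v-v^0$ with $c\in\mathcal C$ and $\bar v\in B$ lies in one of $N$ fixed balls of radius $N^2w\sqrt n$. Tile $\mathbb R^n$ by cubes of side $\delta/2$. Let $\mathcal N$ consist of the centers of the cubes that meet these balls.

The cubes meeting one ball lie in the concentric ball of radius $(N^2w+\delta/2)\sqrt n$. A ball of radius $a\sqrt n$ has volume at most $(\sqrt{2\pi e}\,a)^n\le(5a)^n$. Therefore

$$|\mathcal N|\le N\big(5(N^2m/2+1)\big)^n\le(5N^3m)^n.$$

Almost surely, every $p+\zeta^j$ with $p\in\mathcal N$ has distinct coordinates. Define

$$Z=\max_{p\in\mathcal N}\sum_{j=1}^m\rho_\delta(p+\zeta^j).$$

Lemma 3 and independence give $\mathbb Ee^{Z/w}\le|\mathcal N|e^{2mn\delta/s}$. Since $w/s=\chi$, Jensen's inequality yields

$$\mathbb EZ\le nw\big(\ln(5N^3m)+8\chi\big).\tag{8}$$

*Step 2: contraction.* Condition on the vectors $\zeta^j$, the input $c$, and the current state $V$. Write

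$$y^j=c+\bar v-v^0+\zeta^j,\qquad u^j=\mathrm{Greedy}(y^j),\qquad G_j=\langle y^j,v^j-u^j\rangle.$$

The gradient of $\Phi$ in block $j$ is $y^j/m$. Convexity therefore gives

$$\frac1m\sum_jG_j\ge\Phi(V)-\min\Phi.$$

Choose $p\in\mathcal N$ within $\ell_\infty$ distance $\delta/4$ of $c+\bar v-v^0$. The same $p$ serves every block. By Lemma 2,

$$\|v^j-u^j\|^2\le w\|v^j-u^j\|_1\le mG_j+8w\rho_\delta(p+\zeta^j).$$

Replacing $v^j$ by $u^j$ thus changes $\Phi$ by

$$-\frac{G_j}m+\frac{\|v^j-u^j\|^2}{2m^2}\le-\frac{G_j}{2m}+\frac{4w}{m^2}\rho_\delta(p+\zeta^j).$$

Averaging over the random index shows that the next state $V^+$ satisfies

$$\mathbb E_j[\Phi(V^+)-\min\Phi]\le\Big(1-\frac1{2m}\Big)(\Phi(V)-\min\Phi)+\frac{4wZ}{m^3}.$$

The initial state minimizes the linear part of $\Phi$, so its error is at most $D^2/2$. After $\lceil2m\ln N\rceil$ replacements, the conditional expected error is at most

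$$\frac{D^2}{2N}+\frac{8wZ}{m^2}.$$

By (5) and (8), the second term has expectation at most $D^2/(2N)$. Finally, $\langle c,\bar v\rangle+\omega(\bar v)\le\Phi(V)$, and the two objectives have the same minimum. This proves b). ∎

**Discussion:**

The usual conditional gradient bound requires order $N$ calls to solve a Euclidean proximal subproblem to error $D^2/N$. For bounded $\chi$, Theorem 1 uses $\tilde O(\sqrt N)$ calls. The prox function has changed, but an accelerated method only needs its strong convexity and its range.

### 3.2 Sliding over a Base Polytope

**Algorithm Description:**

The outer loop is accelerated dual averaging [Nesterov, 2005; Tseng, 2008]. We state it for Problem (1) and any continuous $1$-strongly convex $\omega$ on $Q$, since Section 4 uses it again. From now on, $A_k=k(k+1)/2$ and $\gamma_k=2/(k+1)$.

> **Algorithm 2** Outer loop
>
> Start with $x_0=y_0\in Q$ and $c_0=0$. For $k=1,\dots,K$:
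>
> 1. Set $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$ and $g_k=\nabla l(z_k)$.
> 2. Set $c_k=c_{k-1}+kg_k/(4L)$.
> 3. Find an approximate minimizer $x_k\in Q$ of $\langle c_k,x\rangle+\frac{A_k}{4L}r(x)+\omega(x)$.
> 4. Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.
>
> Return $y_K$.

**Convergence Analysis:**

**Lemma 4.** *Let $e_k$ be the objective error in Step 3, and let $\Omega$ be the range of $\omega$ on $Q$. Then*

$$F(y_K)-\min_QF\le\frac{2L}{K^2}\Big(R^2+4\Omega+8\sum_{k=1}^Ke_k\Big).$$

*Proof.* Put $\ell_k(x)=l(z_k)+\langle g_k,x-z_k\rangle+r(x)$ and $\psi_k=4L\omega+\sum_{i\le k}i\ell_i$. Lemma 1, with $a_k=k$ and $H=L/2$, gives

$$A_KF(y_K)\le\sum_{k=1}^K\big[k\ell_k(x_k)+L\|x_k-x_{k-1}\|^2\big].$$

The first summand is at most $\psi_1(x_1)-4L\min\omega+LR^2$. For $k\ge2$, apply (4) to $\psi_{k-1}/(4L)$. It bounds the $k$th summand by

$$\psi_k(x_k)-\psi_{k-1}(x_{k-1})+8Le_{k-1}.$$

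These bounds telescope. Since every $\ell_k\le F$,

$$\psi_K(x_K)\le A_K\min F+4L\max\omega+4Le_K.$$

Dividing by $A_K\ge K^2/2$ proves the lemma. ∎

**Theorem 2.** *Let $l$ be convex with $L$-Lipschitz gradient on $B$. Run Algorithm 2 with $Q=B$, $r=0$, $x_0=v^0$, and $N=K\ge2$. Use the prox function (6) and $x_k=\mathrm{Replace}(c_k)$. Then $y_K\in B$ and*

$$\mathbb E\,l(y_K)-\min_Bl\le\frac{34LD^2}{K^2}.$$

*Consequently, expected error $\epsilon\le LD^2$ is reached with $O(\sqrt{LD^2/\epsilon})$ gradients and*

$$O\Big(\Big(\frac{L\Delta^2}{\epsilon}\Big)^{3/4}\log^{3/2}\frac{2LD^2}{\epsilon}\Big)$$

*greedy calls.*

*Proof.* The gradient $g_1=\nabla l(v^0)$ does not depend on the random sample. Every $z_k$ belongs to $B$, so

$$\Big\|c_k-\frac{A_k}{4L}g_1\Big\|\le\frac{A_kD}{4}\le\frac{K^2D}{2}.$$

All subroutine inputs therefore lie in $K$ balls fixed in advance. Theorem 1 gives $\mathbb E\Omega\le2D^2$ and $\sum_k\mathbb Ee_k\le D^2$. Lemma 4 with $R=D$ proves the error bound.

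There are $O((K\chi\log K)^{3/2})$ greedy calls in total. Take $K=\lceil\sqrt{34LD^2/\epsilon}\rceil$ and use $D\chi=\Delta$. ∎

**Discussion:**

The gradient count has the same order as that of conditional gradient sliding. Up to logarithms, the greedy count is smaller once $LD^2/\epsilon$ exceeds $\chi^6$.

The sparsity argument of Jaggi [2013] and Lan [2013] shows that this gain does not come merely from measuring size by $\Delta$. Take $l(x)=L\|x\|^2/2$, and consider methods that output a convex combination of an initial vertex and $T$ oracle vertices, as ours does.

Let the feasible set be the convex hull of the rows of a Hadamard matrix of order $n\ge2(T+1)$. Its diameter and that of its enclosing cube satisfy $D^2=2n$ and $\Delta^2=4n$. Since the rows are orthogonal, the error is at least

$$\frac{Ln}{2}\Big(\frac1{T+1}-\frac1n\Big)\ge\frac{L\Delta^2}{16(T+1)}.$$

Thus general polytopes require order $L\Delta^2/\epsilon$ calls from these methods, even with $\chi=\sqrt2$.

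The simplex with $n=2(T+1)$ is a base polytope with $w=1$. There the same argument gives error at least $L\Delta^2/(8(T+1)^2)$. For this class of methods, the best exponent of $L\Delta^2/\epsilon$ on base polytopes therefore lies between $1/2$ and $3/4$.

### 3.3 Sliding with a Submodular Penalty

Now let $r(x)=\hat f(Mx)$, where $M$ is a matrix of operator norm at most one. We assume that Euclidean projections onto $Q$ are available. We access $f$ only through the greedy operator, which supplies subgradients of $\hat f$.

**Algorithm Description:**

We use (6) as the prox function in the smoothing technique of Nesterov [2005]. Following the idea of accelerated gradient sliding [Lan and Ouyang, 2022], we reuse each gradient of $l$ for $P$ steps on the smoothed penalty.

Let $N=KP\ge2$ and $\lambda=R/(DN)$. Put $I_k=\{(k-1)P+1,\dots,kP\}$ and $a_k=\sum_{t\in I_k}t$.

> **Algorithm 3** Sliding with a submodular penalty
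>
> Start with $u_0=x_0=y_0\in Q$. For $k=1,\dots,K$:
>
> 1. Set $g_k=\nabla l\big((A_{(k-1)P}\,y_{(k-1)P}+a_kx_{k-1})/A_{kP}\big)$.
> 2. For $t\in I_k$, in increasing order:
>    - Set $z_t=(1-\gamma_t)y_{t-1}+\gamma_tu_{t-1}$.
>    - Set $v_t=\mathrm{Replace}(-Mz_t/\lambda)$.
>    - Let $u_t$ minimize $t\langle g_k+M^\top v_t,u\rangle+\frac2\lambda\|u-u_{t-1}\|^2+\frac{LP^2t}{a_k}\|u-x_{k-1}\|^2$ over $Q$.
>    - Set $y_t=(1-\gamma_t)y_{t-1}+\gamma_tu_t$.
> 3. Set $x_k=a_k^{-1}\sum_{t\in I_k}tu_t$.
>
> Return $y_N$.

Computing $u_t$ takes one projection onto $Q$.

**Convergence Analysis:**

**Theorem 3.** *For Problem (1) with $r(x)=\hat f(Mx)$ and $\|M\|\le1$, Algorithm 3 satisfies*

$$\mathbb EF(y_N)-\min_QF\le\frac{2LR^2}{K^2}+\frac{8DR}{N}.$$

*If $\epsilon\le DR$ and $L\epsilon\le D^2$, it reaches expected error $\epsilon$ with $O(1+\sqrt{LR^2/\epsilon})$ gradients, $O(DR/\epsilon)$ projections onto $Q$, and $\tilde O((\Delta R/\epsilon)^{3/2})$ greedy calls.*

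*Proof.* All subroutine inputs lie in the fixed ball with center $-Mx_0/\lambda$ and radius $R/\lambda=ND\le N^2D/2$. By Theorem 1, their errors satisfy $\mathbb Ee_t\le D^2/N$.

Define

$$h(x)=\max_{v\in B}\big[\langle Mx,v\rangle-\lambda\omega(v)\big],\qquad \ell_t(x)=\langle Mx,v_t\rangle-\lambda\omega(v_t).$$

Apply (4) to the $t$th subproblem. For every $v\in B$, it gives

$$\langle Mx,v\rangle-\lambda\omega(v)\le\ell_t(x)+\langle M(x-z_t),v-v_t\rangle-\tfrac\lambda4\|v-v_t\|^2+2\lambda e_t.$$

Maximizing over $v$ yields

$$\ell_t(x)\le h(x)\le\ell_t(x)+\lambda^{-1}\|x-z_t\|^2+2\lambda e_t.$$

Apply Lemma 1 to $h$ with points $u_t$ and weights $t$. Apply it also to $l$ and its tangent functions, with points $x_k$ and weights $a_k$. Both weighted averages equal $y_N$. Moreover, $t^2/A_t\le2$ and $a_k^2/A_{kP}\le2P^2$. Hence, for every $x\in Q$,

$$\begin{aligned}
A_N\big[(l+h)(y_N)-(l+h)(x)\big]\le{}&\sum_k\sum_{t\in I_k}t\langle g_k+M^\top v_t,u_t-x\rangle+2\lambda\sum_tA_te_t\\
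&+\frac2\lambda\sum_t\|u_t-u_{t-1}\|^2+LP^2\sum_k\|x_k-x_{k-1}\|^2.
\end{aligned}\tag{9}$$

The optimality condition for $u_t$ gives

$$\begin{aligned}
t\langle g_k+M^\top v_t,u_t-x\rangle\le{}&\frac2\lambda\big(\|x-u_{t-1}\|^2-\|x-u_t\|^2-\|u_t-u_{t-1}\|^2\big)\\
&+\frac{LP^2t}{a_k}\big(\|x-x_{k-1}\|^2-\|x-u_t\|^2-\|u_t-x_{k-1}\|^2\big).
\end{aligned}$$

By Jensen's inequality, the second line summed over $I_k$ is at most

$$LP^2\big(\|x-x_{k-1}\|^2-\|x-x_k\|^2-\|x_k-x_{k-1}\|^2\big).$$

The movement terms in (9) now cancel, and the distance terms telescope. Its right side is at most $(2/\lambda+LP^2)R^2+2\lambda A_N\sum_te_t$.

The function $r-h$ takes values between $\lambda\min\omega$ and $\lambda\max\omega$. Therefore

$$F(y_N)-\min F\le\frac{4R^2}{\lambda N^2}+\frac{2LR^2}{K^2}+2\lambda\sum_te_t+\lambda\Omega.$$

Taking expectations and substituting $\lambda=R/(DN)$ proves the first claim.

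For the counts, take $K=\max\{1,\lceil2R\sqrt{L/\epsilon}\rceil\}$ and $P=\lceil16DR/(K\epsilon)\rceil$. The restrictions on $\epsilon$ give $N=O(DR/\epsilon)$. The total number of greedy calls is $O((N\chi\log N)^{3/2})$. ∎

**Corollary 1.** *Let $f$ be a submodular function of width $w>0$, given by an evaluation oracle.*

*a) For $0<\epsilon\le nw$, one can find a set $S$ with $\mathbb Ef(S)\le\min f+\epsilon$ using $\tilde O((nw/\epsilon)^{3/2})$ greedy calls. The total cost is $\tilde O(n(nw/\epsilon)^{3/2})$ evaluations and arithmetic operations.*

*b) If $f$ is integer-valued, an exact minimizer can be found with probability at least $1/2$ using $\tilde O(n^{5/2}w^{3/2})$ evaluations and arithmetic operations.*

*Proof.* Apply Theorem 3 with $l=0$, $L=0$, $M=I$, $Q=[0,1]^n$, $R=\sqrt n$, and $D=\Delta$. By (3), some superlevel set of $y_N$, possibly empty, has value at most $\hat f(y_N)$. One further greedy run evaluates all these sets. Each greedy call and its accompanying updates cost $n$ evaluations and $\tilde O(n)$ operations. This proves a).

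For b), take $\epsilon=1/2$ and apply Markov's inequality. ∎

**Discussion:**

Write $f_{\max}=\max_S|f(S)|$. Axelrod *et al.* [2020] use $\tilde O(nf_{\max}^2/\epsilon^2)$ evaluations. When $f_{\max}=\Theta(nw)$, Corollary 1 improves the cost of error $\eta f_{\max}$ from $\tilde O(n/\eta^2)$ to $\tilde O(n/\eta^{3/2})$. Their bound can remain better when $f_{\max}\ll nw$.

For integer-valued functions with bounded marginals, their bound can be cubic in $n$. The cutting-plane method of Lee *et al.* [2015] uses $\tilde O(n^2)$ evaluations and $\tilde O(n^3)$ other operations. Corollary 1 uses more evaluations than that method, but only $\tilde O(n^{5/2})$ operations in total when evaluations have unit cost.

## 4 Application to CUR-like Factorization

The penalty in the experiment of Cheung and Lou [2015] is

$$r(X)=\nu\Big(\sum_i\|X_{i:}\|_\infty+\sum_j\|X_{:j}\|_\infty\Big).$$

It equals $\hat f(|X|)$, where $f(S)$ is $\nu$ times the total number of rows and columns met by the entries in $S$. This function is nondecreasing and submodular.

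For any nondecreasing submodular $f$, we have $B\subseteq\mathbb R_+^n$. Thus $r(x)=\hat f(|x|)$ is convex and nondecreasing in each $|x_i|$. Suppose that $U$ bounds the absolute entries of a minimizer. Theorem 3 then applies to $l(x)+\hat f(u)$ on $\{(x,u):|x|\le u\le U\mathbf 1\}$, using greedy calls alone to access $f$.

If the GCG operator (2) is available on $[-U,U]^n$, there is also a deterministic result. Its subroutine uses the known level-set description of proximal maps [Chambolle and Darbon, 2009; Bach, 2013].

**Theorem 4.** *Let $f$ be nondecreasing and submodular, $r(x)=\hat f(|x|)$, $Q=[-U,U]^n$, and $R=2U\sqrt n$. Algorithm 2 can be implemented with $K$ gradients and $K\lceil\sqrt K\rceil$ calls to (2), so that*

$$F(y_K)-\min_QF\le\frac{4LR^2}{K^2}.$$

*In particular, $O((LR^2/\epsilon)^{3/4})$ calls suffice for $\epsilon\le LR^2$.*

*Proof.* Use $\omega(x)=\|x\|^2/2$, and put $m=\lceil\sqrt K\rceil$ and $t_j=(j-\frac12)U/m$. Step 3 minimizes $\langle c,x\rangle+\theta r(x)+\omega(x)$ for some $c$ and $\theta>0$. Define

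$$J_j(v)=\langle c,v\rangle+\theta r(v)+t_j\|v\|_1,\qquad j=1,\dots,m.$$

One LO call minimizes $J_j$. To see this, let $c^j=\operatorname{sign}(c)(|c|-t_j)_+$, coordinatewise. Compute $v^j=\mathrm{LO}(c^j/\theta)$, and set to zero each coordinate with $c^j_iv^j_i\ge0$. By monotonicity of $r$, the resulting vector still minimizes $\langle c^j,\cdot\rangle+\theta r$. This function is bounded above by $J_j$ and equals it at $v^j$.

We return $\bar v=\frac1m\sum_jv^j$. Let $q$ interpolate $t^2/2$ linearly between consecutive multiples of $U/m$. Then

$$0\le q(t)-t^2/2\le U^2/(8m^2).$$

Put $J(x)=\langle c,x\rangle+\theta r(x)+\sum_iq(x_i)$. The successive slopes of the even function $q$ on $[0,U]$ are $t_1<\dots<t_m$. It follows that $q(\bar v_i)\le\frac1m\sum_jt_j|v_i^j|$. Convexity of $r$ then gives $J(\bar v)\le\frac1m\sum_jJ_j(v^j)$.

Any $x\in Q$ is the average of its layers

$$u^j=\operatorname{sign}(x)\min\{U,(m|x|-(j-1)U)_+\}\in Q.$$

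By (3) and the definition of $q$, these satisfy $\frac1m\sum_jJ_j(u^j)=J(x)$. Since $v^j$ minimizes $J_j$, we obtain $J(\bar v)\le J(x)$.

Thus the error in Step 3 is at most $nU^2/(8m^2)\le R^2/(32K)$. Apply Lemma 4 with $\Omega=R^2/8$. ∎

Theorem 4 concerns the operator (2) on a cube, and makes no claim about the polar operator used in the refined algorithm of Cheung and Lou. For graph-representable penalties, solvers that modify the graph can compute the proximal map more efficiently [Hochbaum, 2001]. The theorem needs only a fixed black-box operator.

## 5 Conclusion

Submodularity allows gradient sliding to lower the accuracy exponent of its linear operator count while keeping the accelerated gradient count. On base polytopes, with size measured by the enclosing cube and error measured in expectation, the exponent falls from $1$ to $3/4$. For submodular minimization with bounded marginals, it falls from $2$ to $3/2$. Both results follow from a uniform bound on near-ties in the randomly perturbed greedy algorithm. It remains open whether $3/4$ can be lowered to $1/2$, and whether the largest marginal width can be replaced by an average width.
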